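# Sequential Monte Carlo in Every Norm for Infinite-Dimensional Statistical Inverse Problems: A Sharp Threshold for Uniformity in the Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) approximates the posterior of an inverse problem by moving $N$ particles through $J$ intermediate measures. Lu, Jia and Meng proved its convergence for Gaussian priors, for one bounded test function at a time and with a constant exponential in $J$. Under their assumptions, we bound the error uniformly over an arbitrary class of integrable functions. It is controlled by the error of a randomly weighted independent posterior sample of size $N/(3\Gamma)$, where $\Gamma$ is explicit and reflects the mixing of the mutation kernels. Suppose that consecutive density ratios are at most $\omega$ and that each kernel is bounded below by $1-\rho$ times its target. If $\rho\omega<1$, the comparison holds with sample size $(1-\rho\omega)N/6$ for every $J$, outside an event whose probability decays like $e^{-c\sqrt N}$. This threshold is sharp. Gaussian mixture kernels can meet the condition in infinite dimensions, whereas the conclusion fails for the preconditioned Crank–Nicolson (pCN) kernel, however large its spectral gap.

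## 1 Introduction

A permeability field or a wave speed often has to be recovered from a few noisy observations of the solution of a partial differential equation. The Bayesian answer is a probability measure on a function space [3]. One usually wants many of its features at once, such as the mean function in the maximum norm or the covariance in the operator norm. The error in such a feature is a supremum over infinitely many test functions, which are often unbounded.

SMC samplers [5] reach the posterior $\mu_J$ from the prior $\mu_0$ through $J$ layers of re-weighting, resampling and mutation. Beskos, Jasra, Muzaffer and Stuart [1] proved dimension-free convergence for bounded potentials. Lu, Jia and Meng [15] removed the upper bound on the potential, which admits Darcy flow with a Gaussian prior. In the notation of Section 2, their theorem reads

$$
d(\mu_J^N,\mu_J):=\sup_{|f|\le1}\big(\mathbb E|\mu_J^N(f)-\mu_J(f)|^2\big)^{1/2}\le\frac{C_J}{\sqrt N},\qquad C_J=\sum_{q=0}^J\prod_{j=q+1}^J\frac{2}{\kappa_1Z_j}.\tag{1.1}
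$$

The supremum is outside the expectation, and $C_J\ge 2^J$ however well the kernels mix. Three approaches give more information.

- *Stability estimates for one function.* Mixing improves the constants [4, 14, 20]. Del Moral, Gerber and Jasra [7] recently obtained the rate $N^{-1/2}$, uniformly in time, on non-compact spaces under Lyapunov conditions.
- *Uniform estimates for special classes.* Del Moral and Ledoux [9] and Del Moral, Hu and Wu [8] treat bounded classes under uniform entropy conditions, uniformly in time for mixing models. Del Moral and Gerber [6] treat the Kolmogorov distance on $\mathbb R^d$.
- *Coupling with an independent sample.* The coupling of Marion, Mathews and Schmidler [17] applies to any class. It requires a mixing accuracy of order $1/(NJ)$ from a warm start, so the number of Markov steps per layer grows with $N$ and $J$.

We seek a bound for every class, with a fixed number of Markov steps per layer and no dependence on $J$. There are three difficulties. First, a general class offers no entropy estimate, and a general norm gives no orthogonality between the errors of different layers. Second, the fixed population size makes the descendants of different particles dependent. Third, the estimate of the normalizing constant, which makes the dynamics linear, degenerates when $J$ is much larger than $N$.

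Our contributions are as follows.

1. Under the assumptions of [15], we compare SMC with independent sampling over every class, with a constant that accounts for mixing (Theorem 2.3).
2. If $\rho\omega<1$, the independent sample has size proportional to $N$, whatever the number of layers, the evidence and the dimension (Theorem 2.5).
3. This fails at $\rho\omega=1$ (Theorem 2.6). It also fails if minorization is replaced by a spectral gap (Proposition 2.8).
4. Every posterior has a countable Gaussian mixture proposal that makes $\rho$ arbitrarily small (Theorem 2.9).

The proof draws on known devices: Poisson resampling [23], Nummelin splitting [19], grouping particles by ancestor [2], and size-biasing of branching processes [16]. Its main step is a supermartingale in which each family of particles is replaced by a single random atom.

Section 2 states the results, Section 3 applies them to two problems from [15], and Section 4 discusses their limits. All proofs are in Appendix A.

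## 2 SMC in an arbitrary norm

### 2.1 Algorithm overview

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space and $\mu_0=\mathcal N(0,\mathcal C)$, where $\mathcal C$ is of trace class with eigenvalues $\lambda_i>0$. Given measurable potentials $\Phi_1,\dots,\Phi_J$, put

$$
Z_j=\mu_{j-1}(e^{-\Phi_j}),\qquad g_j=e^{-\Phi_j}/Z_j,\qquad d\mu_j=g_j\,d\mu_{j-1}.
$$

In a tempered model, $\Phi_j=h_j\Phi$ with $h_j>0$ and $\sum_jh_j=1$. Then $\mu_J$ is the posterior and $Z=\prod_jZ_j$ is the evidence. Let $P_j$ be a Markov kernel preserving $\mu_j$.

**Algorithm 1 (SMC).**

1. Draw $N$ independent particles from $\mu_0$. Let $\mu_0^N$ be their empirical measure.
2. For $j=1,\dots,J$, select $N$ parents independently with probabilities proportional to $e^{-\Phi_j}$, and move them independently by $P_j$. Let $\mu_j^N$ be the new empirical measure.
3. Return $\mu_J^N$.

As in the proof of (1.1), the potentials and kernels are fixed before the run. They may come from an independent pilot run.

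### 2.2 Approximation theory of SMC

We keep the assumptions of [15].

**Assumptions 2.1.** There is $\kappa_1>0$ such that, for every $j$, (a) $e^{-\Phi_j}\le\kappa_1^{-1}$, and (b) $\Phi_j<\infty$ $\mu_0$-almost everywhere.

The law of each particle is absolutely continuous with respect to $\mu_0$, so we may take $\Phi_j$ finite everywhere. Put $\omega_j=\sup g_j\in[1,(\kappa_1Z_j)^{-1}]$, and choose $\rho_j\in[0,1]$ such that

$$
P_j(u,\cdot)\ge(1-\rho_j)\mu_j\qquad\text{for all }u.\tag{2.1}
$$

This adds no assumption, since $\rho_j=1$ is allowed. Define the positive kernels

$$
Q_j(u,dv)=g_j(u)P_j(u,dv),\qquad K_j(u,dv)=Q_j(u,dv)-(1-\rho_j)g_j(u)\mu_j(dv).
$$

Write $Q_{q,p}=Q_{q+1}\cdots Q_p$, with $Q_{q,q}$ the identity, and define $K_{q,p}$ likewise. Set

$$
k_q=\sup K_{q,J}1,\qquad H_q=\max_{q\le p\le J}\sup Q_{q,p}1,\qquad \Gamma=\sum_{q=0}^Jk_q,\qquad\Lambda=\sum_{q=0}^JH_q.
$$

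Since $K_j1=\rho_jg_j$ and $Q_j1=g_j$,

$$
\Gamma\le\sum_{q=0}^J\prod_{j>q}\rho_j\omega_j,\qquad\Gamma\le\Lambda\le\sum_{q=0}^J\prod_{j>q}\omega_j\le C_J.\tag{2.2}
$$

A *class* is a set $\mathcal T$ of real $\mu_J$-integrable functions, and we write $\|\xi\|=\sup_{f\in\mathcal T}|\xi(f)|$. We require only that $\|\sum_{i\le k}a_i(\delta_{y_i}-\mu_J)\|$ be measurable in $(a,y)$ for each $k$. This is automatic for countable classes.

Let $Y_i\sim\mu_J$, let $E_i$ be standard exponential variables, and let $R$ be Poisson with mean $n>0$, all independent. Our benchmarks are

$$
\mathbb M_n=\frac1n\sum_{i=1}^RE_i(\delta_{Y_i}-\mu_J),\qquad e_k=\mathbb E\Big\|\frac1k\sum_{i=1}^k\delta_{Y_i}-\mu_J\Big\|.
$$

They are related by a form of the classical multiplier inequality [21, Section 2.9].

**Lemma 2.2.** *For every positive integer $n$, $\ \mathbb E\|\mathbb M_n\|\le n^{-1}\sum_{k=1}^ne_k$.*

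The events below may depend on auxiliary random variables, which leave the law of the algorithm unchanged.

**Theorem 2.3.** *Let Assumptions 2.1 hold and let $0<n\le N/(3\Gamma)$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le4e^{-N/(24\Lambda)}$ such that*

$$
\mathbb E\big[\psi(\|\mu_J^N-\mu_J\|)\,1_\Omega\big]\le\mathbb E\,\psi(4\|\mathbb M_n\|)\tag{2.3}
$$

*for every class and every convex nondecreasing $\psi:[0,\infty)\to[0,\infty)$. In particular, if $n$ is an integer,*

$$
\mathbb E\big[\|\mu_J^N-\mu_J\|\,1_\Omega\big]\le\frac4n\sum_{k=1}^ne_k.\tag{2.4}
$$

**Remark 2.4.** An independent-sample rate $e_k\le Ak^{-a}$ with $0\le a<1$ becomes $4An^{-a}/(1-a)$. Powers and exponentials $\psi$ transfer moment and tail estimates. A single function and $\psi(t)=t^2$ give

$$
d(\mu_J^N,\mu_J)^2\le\frac{96\,\Gamma}N+16e^{-N/(24\Lambda)}\le\frac{256\,\Lambda}N .
$$

Thus (1.1) holds with $16\sqrt\Lambda\le16\sqrt{C_J}$ in place of $C_J$. Scalar estimates of this kind are familiar from Feynman–Kac theory [4, 20]; the point of (2.3) is that the class is arbitrary.

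Even when $\Gamma$ is bounded, $\Lambda\ge J+1$. Our main result removes this last dependence on $J$.

**Theorem 2.5.** *Let Assumptions 2.1 hold. Suppose that $\omega_j\le\omega$ and $\rho_j\le\rho$ for all $j$, and that $\theta:=\rho\omega<1$. Then, for all $J$ and $N$ and for*

$$
0<n\le(1-\theta)N/6,
$$

*the conclusions (2.3) and (2.4) hold on an event $\Omega$ with*

$$
\mathbb P(\Omega^c)\le4\exp\Big(-\frac{(1-\theta)^2\sqrt N}{48\,\omega}\Big)+\frac{2N\theta^{\sqrt N}}{1-\theta}.\tag{2.5}
$$

No change of constants extends this to $\theta\ge1$.

**Theorem 2.6.** *Let $\omega>1$, $1/\omega\le\rho\le1$ and $c,C>0$. There is a tempered model with $\omega_j\le\omega$ and $\rho_j\le\rho$, and there are classes $\mathcal T_N$ of indicator functions, such that for any events with $\mathbb P(\Omega_N)\to1$,*

$$
\mathbb E\big[\|\mu_J^N-\mu_J\|\,1_{\Omega_N}\big]>C\,\mathbb E\|\mathbb M_{cN}\|\qquad\text{for all large }N.
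$$

Asymptotic variances do not detect this threshold. For bounded $f$ with $\mu_J(f)=0$, the variance in the central limit theorem [4, Chapter 9] is $\sum_q\mu_q((Q_{q,J}f)^2)$. Here $Q_{q,J}f=K_{q,J}f$, so the Cauchy–Schwarz inequality bounds the variance by $\mu_J(f^2)\sum_q(\rho^2\omega)^{J-q}$. This stays bounded in $J$ when $\rho=1/\omega<1$.

### 2.3 pCN kernels with and without Gaussian mixtures

The pCN-GM kernel of [15] with step size $\beta=1$ is the Metropolis–Hastings independence sampler with a Gaussian mixture proposal [11]. Its minorization is the one found by Mengersen and Tweedie [18].

**Lemma 2.7.** *Let $\tilde\mu_j$ be a probability measure equivalent to $\mu_0$, with $\mu_j\le B\tilde\mu_j$. Then $l$ steps of the independence sampler with proposal $\tilde\mu_j$ satisfy (2.1) with $\rho_j=(1-1/B)^l$.*

Hence $l\ge B\log(2\omega)$ steps per layer allow $n=N/12$ in Theorem 2.5. This number of steps depends on neither $N$ nor $J$.

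The ordinary pCN kernel proposes $\sqrt{1-\beta^2}\,u+\beta\xi$ with $\xi\sim\mu_0$. When $\Phi=0$, its $l$-th power has norm $(1-\beta^2)^{l/2}$ on the centred functions in $L^2(\mu_0)$. This norm can be arbitrarily small. However, the transition probabilities are singular with respect to the target [12], and a suitable class detects this.

**Proposition 2.8.** *Let $\Phi=0$, and let each $P_j$ consist of $l$ pCN steps with $0<\beta<1$. There is a class of indicator functions such that $e_k=1/k$ for all $k$, while*

$$
\mathbb P\big(\|\mu_J^N-\mu_J\|=1\big)\ge1-N^2e^{-J/N}.
$$

The class is artificial. It shows that a spectral gap cannot replace (2.1) in a theorem about all classes that is uniform in $J$.

### 2.4 Approximation theory of Gaussian mixtures

For continuous potentials, [15] approximates the posterior in total variation by finite Gaussian mixtures. Lemma 2.7 needs a bound on the density ratio. Any finite mixture that has the prior as a component gives a finite $B$, though possibly a large one. Countable mixtures bring $B$ arbitrarily close to one.

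**Theorem 2.9.** *For every probability measure $\mu\ll\mu_0$ and every $\varepsilon>0$, there is a countable Gaussian mixture $\tilde\mu$ with $\mu\le(1+\varepsilon)\tilde\mu$. Its components are equivalent to $\mu_0$, and their covariances are diagonal in the eigenbasis of $\mathcal C$.*

In a tempered model, normalize so that $\inf\Phi=0$. The function $t\mapsto\mu_0(e^{-t\Phi})$ decreases continuously from $1$ to $Z$ on $[0,1]$. So there is a schedule with $J\le1+\log_2(1/Z)$ and all $Z_j\ge1/2$, for which $\omega=2$. We call it a *halving schedule*. For this schedule, Theorem 2.9 with $\varepsilon=1/3$ gives proposals for which one step per layer allows $\theta=1/2$. This is an existence statement and does not bound the cost of finding the mixtures.

## 3 Examples

### 3.1 A multi-modal example

The first example of [15] has a likelihood proportional to $\sum_{i=1}^4a_i(u)$, where $a_i(u)=\exp(-\|u-f_i\|_{\mathcal H}^2/(2\sigma^2))$. With $\inf\Phi=0$, a Gaussian integral gives $Z\le4\prod_k(1+\lambda_k/\sigma^2)^{-1/2}$. Therefore $C_J\ge2^J/Z$ grows faster than every power of $1/\sigma$ as $\sigma\to0$.

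At inverse temperature $t\in(0,1]$, use the proposal proportional to $\sum_ia_i^t\,\mu_0$. It is a mixture of four Gaussians with covariance $(\mathcal C^{-1}+t\sigma^{-2}I)^{-1}$. Since

$$
\Big(\sum_ia_i\Big)^t\le\sum_ia_i^t\le4\Big(\sum_ia_i\Big)^t,
$$

Lemma 2.7 applies with $B=4$. A halving schedule with five steps per layer allows $\theta=1/2$. Thus Theorem 2.5 holds with $n=N/12$, and its constants do not depend on $\sigma$ or on the positions of the modes. Adding a function of oscillation $\Delta$ to $\Phi$ only replaces $B$ by $4e^\Delta$.

### 3.2 Elliptic PDE inverse problem

For the Darcy problem of [15], $\mathcal H=L^2((0,1)^2)$, $\mathcal C=(I-\Delta)^{-2}$ and $\Phi\ge0$. Prior samples are continuous, and $w:=\int\|u\|_{L^\infty}\,d\mu_0$ is finite [3]. Since $\mu_J\le\mu_0/Z$, each functional $\langle u,v\rangle$ has subgaussian norm at most $A\|\mathcal C^{1/2}v\|_{\mathcal H}$ under $\mu_J$, where $A^2=C\log(2/Z)$. In this subsection $C$ denotes absolute constants.

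Two known estimates apply to independent samples with this property.

- For the mean in $L^\infty$, Talagrand's comparison inequality [22, Section 8.6] gives $e_k\le CAw/\sqrt k$.
- For the second-moment operator in operator norm, [10, Theorem 5.5] and the majorizing measure theorem give $e_k\le CA^2\big(\sqrt{\|\mathcal C\|_{\rm op}\operatorname{tr}\mathcal C/k}+\operatorname{tr}\mathcal C/k\big)$.

Let $\bar u$ and $\Sigma$ be the posterior mean and second-moment operator, and let $\bar u^N$ and $\Sigma^N$ be their particle estimates. For an integer $n$ and an event $\Omega$ as in Theorem 2.3 or 2.5, inequality (2.4) yields

$$
\mathbb E\big[\|\bar u^N-\bar u\|_{L^\infty}1_\Omega\big]\le\frac{CAw}{\sqrt n},
$$

$$
\mathbb E\big[\|\Sigma^N-\Sigma\|_{\rm op}1_\Omega\big]\le CA^2\Big(\sqrt{\frac{\|\mathcal C\|_{\rm op}\operatorname{tr}\mathcal C}{n}}+\frac{(1+\log n)\operatorname{tr}\mathcal C}{n}\Big).
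$$

Both classes are unbounded and infinite-dimensional.

## 4 Discussion

Error estimates for independent posterior samples transfer to SMC over every class of test functions. Among models with given $\rho$ and $\omega>1$, the transfer is uniform in the number of layers exactly when $\rho\omega<1$.

Like the proof of (1.1), our analysis does not cover kernels or temperatures fitted to the current particles, or the SMC-GM variant of [15] that omits the acceptance step. The numerical constants are not optimized. We do not know whether $\sqrt N$ can be replaced by $N$ in (2.5).

## Appendix A. Details of the main text

Write $|\nu|$ for the mass of a positive measure $\nu$, and put $b_q=\prod_{j>q}\rho_j$. Invariance of the kernels gives

$$
\mu_qQ_{q,p}=\mu_p,\qquad\mu_qK_{q,J}=b_q\mu_J.\tag{A.1}
$$

Theorems 2.3 and 2.5 both follow from a statement about a run started at an intermediate layer.

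**Proposition A.1.** *Let $0\le r\le J$ and $\gamma^0=\alpha_r\mu_r+\eta$, where $\alpha_r\ge0$ and $\eta$ is a finite positive measure. Put $m_q=\gamma^0Q_{r,q}1$ and assume $m_J=1$. Start Algorithm 1 at layer $r$ with $N$ independent draws from $\gamma^0/|\gamma^0|$. Let*

$$
\delta=\frac{\max_qm_q}{N}\sum_{q=r}^JH_q,\qquad\epsilon\ge\frac1N\sum_{q=r}^Jk_q\max(1,m_q).
$$

*Then (2.3) holds with $n=1/(3\epsilon)$ on an event $\Omega$ with $\mathbb P(\Omega^c)\le4e^{-1/(24\delta)}+2Nk_r|\eta|$.*

The proof occupies Sections A.1–A.3. There, all sums over layers start at $r$.

### A.1 A Poisson representation of the algorithm

Each particle carries a label in $[0,1]\cup\{*\}$. A *family* is the restriction of a labelled measure to one label, when that restriction is nonzero. We build labelled measures $\gamma_r,\dots,\gamma_J$ recursively.

At layer $q$, form a measure $\gamma_q(0)$ with two parts.

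- The *inherited part* is $\eta$ with label $*$ if $q=r$. If $q>r$, each family $\kappa$ of $\gamma_{q-1}$ contributes $\kappa K_q$ with its own label.
- The *fresh part* is $\alpha_q\mu_q$ with a label uniform on $[0,1]$. For $q>r$ we set $\alpha_q=(1-\rho_q)\gamma_{q-1}(g_q)$.

Take a Poisson process with intensity $dt\otimes\gamma_q(0)$. Denote its arrival times by $0<\tau_1<\tau_2<\cdots$ and its labelled marks by $x_i$. Set

$$
\gamma_q(z)=z\sum_{\tau_i<1/z}\delta_{x_i}\quad(z>0),\qquad z_q=1/\tau_{N+1},\qquad\gamma_q=\gamma_q(z_q).
$$

The marks are independent draws from the normalization of $\gamma_q(0)$, and are independent of the arrival times. Ignoring labels, $\gamma_q(0)=\gamma_{q-1}Q_q$ for $q>r$. Therefore $\mu_q^N=\gamma_q/|\gamma_q|$ is a realization of Algorithm 1, and $|\gamma_q|=Nz_q$. Since $\tau_{N+1}$ has a gamma law with shape $N+1$ and rate $|\gamma_q(0)|$,

$$
\mathbb E[\gamma_q\mid\text{earlier layers}]=\gamma_q(0).\tag{A.2}
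$$

We treat $z$ as time. The process $\gamma_q(z)$ is Markov, and we call its transitions *thinning*. From $z>0$ to $z'>z$, each particle is kept independently with probability $z/z'$ and receives mass $z'$. From $z=0$, the measure $\gamma_q(z')/z'$ is a Poisson process with intensity $\gamma_q(0)/z'$. Between fixed times, distinct families therefore evolve independently. The constraint on the population enters only through the stopping time $z_q$, at which the number of particles drops to $N$.

**Lemma A.2.** *Condition on the layers before $q$, and fix $\bar z\in(0,\infty]$. Let $w(z,\gamma_q(z))\ge0$ be a supermartingale for $0\le z\le\bar z$. Suppose that, for fixed particles, $w(z,z\sum_i\delta_{x_i})$ is lower semicontinuous in $z>0$. Then $\mathbb E\,w(\sigma,\gamma_q(\sigma))\le w(0,\gamma_q(0))$ for $\sigma=z_q\wedge\bar z$.*

*Proof.* Apply discrete optional stopping at $\sigma_i=\bar z\wedge2^{-i}\lceil2^i\sigma\rceil$. For large $i$, the same particles are present at $\sigma_i$ and at $\sigma$. Fatou's lemma gives the claim. ∎

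**Lemma A.3.** *Let $\kappa'$ be obtained from $\kappa$ by thinning from $z$ to $z'$. Let $0\le\phi\le H$, $\Delta=H(z'-z)$ and $\ell>0$. Then*

$$
\mathbb E\,e^{\kappa'(\phi)/(\ell+\Delta/2)}\le e^{\kappa(\phi)/\ell}.\tag{A.3}
$$

*If also $\ell\ge Hz'$, then*

$$
\mathbb E\,e^{-\kappa'(\phi)/\ell}\le e^{-\kappa(\phi)/(\ell+\Delta)}.\tag{A.4}
$$

*Proof.* For real $t$ put $v_t(z)=z^{-1}\log\big(1+\frac z{z'}(e^{tz'}-1)\big)$, extended continuously to $z=0$. For both kinds of transition and bounded $f$,

$$
\log\mathbb Ee^{\kappa'(f)}=\int v_{f(x)}(z)\,\kappa(dx).
$$

The function $v=v_t$ has the sign of $t$, and

$$
v(z')=t,\qquad \frac{dv}{dz}=-\frac{e^{-zv}-1+zv}{z^2}\le0.
$$

If $t>0$, the derivative of $1/v$ is at most $1/2$, so $1/v(z)\ge1/t-(z'-z)/2$. Taking $t=\phi(x)/(\ell+\Delta/2)$ gives $v(z)\le\phi(x)/\ell$, which proves (A.3).

If $-1/z'\le t<0$, then $|zv|\le1$ and the derivative of $1/v$ is at most $1$. Thus $1/|v(z)|\le1/|t|+z'-z$. Taking $t=-\phi(x)/\ell$ proves (A.4). ∎

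### A.2 The event $\Omega$ and its probability

Put $A_q=\sum_{p\le q}\alpha_pb_p$, with $A_{r-1}=0$. Note that $A_q$ is determined by the layers before $q$. Let $\Omega$ be the event on which

$$
\sum_pk_pz_p<2\epsilon,\qquad A_J\le2,\qquad|\gamma_J|\ge\tfrac12,\qquad\gamma_J\text{ has no particle labelled }*.
$$

At time $z$ of layer $q$, put $U=\sum_{p<q}H_pz_p+H_qz$. Let $D=\{\sum_pH_pz_p<2\delta\}$.

*Upper tails.* Take $c\ge0$ and functions $f_p\ge0$. Suppose that $\phi_q:=\sum_{p\ge q}Q_{q,p}f_p\le H_q$ for all $q$, and that $c+\gamma^0(\phi_r)\le t$. Define

$$
M=c+\sum_{p<q}\gamma_p(f_p)+\gamma_q(z)(\phi_q).
$$

Both $M$ and $U$ take the same value at the end of one layer and at the start of the next. By (A.3), $\exp(M/(2\delta+U/2))$ is a supermartingale within each layer. Apply Lemma A.2 layer by layer, stopping for good if $U$ reaches $2\delta$. The final value $M_*$ satisfies $\mathbb Ee^{M_*/(3\delta)}\le e^{t/(2\delta)}$. Hence

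$$
\mathbb P(M_*\ge2t)\le e^{-t/(6\delta)}.\tag{A.5}
$$

On $D$ we have $M_*=c+\sum_p\gamma_p(f_p)$. We use (A.5) three times.

1. Take $c=0$, $f_p=H_p/\sum_qH_q$ and $t=\max_qm_q\ge1$. On $D^c$, at least $N$ particles are present when $U$ reaches $2\delta$. So $M_*\ge2\delta N/\sum_qH_q=2t$ there, and $\mathbb P(D^c)\le e^{-1/(6\delta)}$.

2. Take $c=0$, $f_p=k_p/(N\epsilon)$ and $t=1$. The hypotheses hold by the choice of $\epsilon$. This gives $\mathbb P(D,\ \sum_pk_pz_p\ge2\epsilon)\le e^{-1/(6\delta)}$.

3. Take $c=\alpha_rb_r$, $f_{p-1}=(1-\rho_p)b_pg_p$ for $r<p\le J$, and $f_J=0$. Then $\phi_q=\sum_{p>q}(b_p-b_{p-1})Q_{q,p}1\le H_q$. The telescoping identity
$$
Q_{r,J}-K_{r,J}=\sum_{p>r}Q_{r,p-1}(Q_p-K_p)K_{p,J}
$$
and (A.1) show that $c+\gamma^0(\phi_r)=1-\eta K_{r,J}1\le1$. With $t=1$ we obtain $\mathbb P(D,\ A_J>2)\le e^{-1/(6\delta)}$.

*Lower tail.* By (A.4), $\exp\big(-\gamma_q(z)(Q_{q,J}1)/(6\delta-U)\big)$ is a supermartingale while $U\le2\delta$. The same stopping argument gives $\mathbb E[e^{-|\gamma_J|/(4\delta)}1_D]\le e^{-1/(6\delta)}$. Therefore $\mathbb P(D,\ |\gamma_J|<1/2)\le e^{-1/(24\delta)}$.

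*The label $*$.* By (A.2), the expected mass of this label in $\gamma_J$ is $\eta K_{r,J}1\le k_r|\eta|$. If $|\gamma_J|\ge1/2$, each particle has mass at least $1/(2N)$. By Markov's inequality, the probability that $|\gamma_J|\ge1/2$ and the label survives is at most $2Nk_r|\eta|$.

Adding the five estimates gives the stated bound on $\mathbb P(\Omega^c)$.

### A.3 The comparison on $\Omega$

Put $F(\xi)=\psi\big(2\|\xi-|\xi|\mu_J\|\big)$, with $\psi(\infty)=\sup\psi$. This is a convex function on the finitely supported positive measures, with values in $[0,\infty]$. Let $E$ denote a standard exponential variable.

**Step 1: one random atom.** Let $\nu$ be a finite measure and $\pi$ a probability measure on $(|\nu|,\infty)$. Define a random measure $\zeta(\nu,\pi)$ as follows. It equals $s\delta_y$, with $(s,y)$ drawn from the subprobability measure $s^{-1}\pi(ds)\nu(dy)$. With the remaining probability, which is positive, it equals $0$. Its mean is $\nu$.

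If $F(\xi)<\infty$, then

$$
\mathbb EF(\xi+\zeta(\nu,\pi))=F(\xi)+\iint\frac{F(\xi+s\delta_y)-F(\xi)}{s}\,\pi(ds)\,\nu(dy).\tag{A.6}
$$

The negative part of the integrand has integral at most $F(\xi)$. By convexity, the integrand is nondecreasing in $s$. If $F(\xi)=\infty$, the left side is infinite for every $\pi$. In either case, making $\pi$ stochastically larger cannot decrease the left side.

Put $\ell_*=3\epsilon$. For $2\epsilon\le\ell\le\ell_*$ and $a\ge0$, let $\pi_{\ell,a}$ be the law of $\ell_*\big(a/\ell+2\log(\ell_*/\ell)+E\big)$. It is concentrated on $(a,\infty)$, and

$$
\pi_{\ell,a}((t,\infty))=\min\big\{1,\ (\ell_*/\ell)^2e^{a/\ell-t/\ell_*}\big\}.\tag{A.7}
$$

Let $\pi_*$ be the law of $\ell_*(1+E)$. Let $\Xi_t$ be the sum of $s\delta_y$ over a Poisson process with intensity $t\,s^{-1}\pi_*(ds)\mu_J(dy)$.

**Step 2: the process $W$.** At time $z$ of layer $q$, put

$$
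\ell=2\epsilon+\frac12\Big(\sum_{p<q}k_pz_p+k_qz\Big),\qquad\phi=K_{q,J}1\le k_q.
$$

Suppose that $\ell\le\ell_*$ and $A_q\le2$. To each family $\kappa$ of $\gamma_q(z)$ whose label is not $*$, attach $\zeta_\kappa=\zeta(\kappa K_{q,J},\pi_{\ell,\kappa(\phi)})$. For $z>0$ define

$$
W_q(z)=\mathbb E'F\Big(\sum_\kappa\zeta_\kappa+\Xi_{2-A_q}\Big).
$$

Here $\mathbb E'$ integrates over the $\zeta_\kappa$ and $\Xi$, taken independent, with the particles held fixed. For $z=0$, use the same formula with the inherited families and with $\Xi_{2-A_{q-1}}$. The term $\Xi$ stands for the families that have yet to appear.

By construction, $W_q(0)=W_{q-1}(z_{q-1})$ and $W_r(0)=\mathbb EF(\Xi_2)$. Steps 3 and 4 show that $W_q$ is a supermartingale while $\ell\le\ell_*$. Fix $z<z'$ in this range, and mark quantities at time $z'$ with a prime.

**Step 3: an existing family.** Let $\kappa$ be a family at time $z$, and put $a=\kappa(\phi)$ and $a'=\kappa'(\phi)$. For measurable $G\ge0$,

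$$
\mathbb E\int G(x,\kappa')\,\kappa'(dx)=\int\mathbb E_xG(x,\kappa')\,\kappa(dx).\tag{A.8}
$$

If $z>0$, then $\mathbb E_x$ conditions on the survival of a given particle at $x$, and (A.8) follows from $z'\cdot z/z'=z$. If $z=0$, then $\mathbb E_x$ adds a particle at $x$, and (A.8) is the Mecke equation [13, Theorem 4.1].

In both cases, under $\mathbb E_x$, the measure $\kappa'$ is $z'\delta_x$ plus the thinning of $\kappa-z\delta_x$. Since $\ell'-\ell=k_q(z'-z)/2$, inequality (A.3) gives

$$
\mathbb E_xe^{a'/\ell'}\le\exp\Big(\frac{z'\phi(x)}{\ell'}+\frac{a-z\phi(x)}{\ell}\Big)\le\exp\Big(\frac a\ell+\frac{2(\ell'-\ell)}{\ell'}\Big)\le\Big(\frac{\ell'}{\ell}\Big)^2e^{a/\ell}.
$$

By (A.7), the mixture $\mathbb E_x\pi_{\ell',a'}$ is therefore stochastically smaller than $\pi_{\ell,a}$.

Write (A.6) for $\zeta_{\kappa'}$ and average over $\kappa'$, applying (A.8) to the positive and negative parts. The integrand of (A.6) is then integrated against

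$$
\kappa(dx)\,K_{q,J}(x,dy)\,(\mathbb E_x\pi_{\ell',a'})(ds).
$$

It is nondecreasing in $s$, so

$$
\mathbb E\,\mathbb E'F(\xi+\zeta_{\kappa'})\le\mathbb E'F(\xi+\zeta_\kappa)\qquad\text{for every }\xi.\tag{A.9}
$$

When $F(\xi)=\infty$ the right side is infinite, so this case is included. Distinct families evolve independently, and we may apply (A.9) to them one at a time. This proves the supermartingale inequality for $z>0$.

**Step 4: fresh families.** If $z=0$, there are also fresh particles at time $z'$. They form an independent Poisson process with intensity $\alpha_q\mu_q/z'$, and each is a family by itself. For a fresh particle at $x$ we have $a'=z'\phi(x)\le2(\ell'-2\epsilon)<\ell_*$. Hence

$$
\frac{a'}{\ell'}+2\log\frac{\ell_*}{\ell'}\le2\log\frac{\ell'}{2\epsilon}+2\log\frac{\ell_*}{\ell'}=2\log\frac32<1.
$$

So $\pi_{\ell',a'}$ is stochastically smaller than $\pi_*$. By Step 1, replacing the atom of each fresh family by $\zeta(z'K_{q,J}(x,\cdot),\pi_*)$ cannot decrease $W_q(z')$.

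By Poisson marking and (A.1), the sum of these replacements has the law of $\Xi_{\alpha_qb_q}$. Together with the independent term $\Xi_{2-A_q}$, it has the law of $\Xi_{2-A_{q-1}}$. Applying (A.9) to the inherited families now gives $\mathbb EW_q(z')\le W_q(0)$.

**Step 5: stopping.** For fixed particles, the law of each $\zeta_\kappa$ is continuous in $z>0$ in total variation. Since $F\ge0$, the function $W_q$ is lower semicontinuous in $z$.

Let $\Omega_q=\{\sum_{p\le q}k_pz_p<2\epsilon,\ A_q\le2\}$. On $\Omega_{q-1}\cap\{A_q\le2\}$, apply Lemma A.2 with $\bar z$ the time at which $\ell$ reaches $\ell_*$. Induction on $q$ yields

$$
\mathbb E\big[W_J(z_J)1_{\Omega_J}\big]\le\mathbb EF(\Xi_2).
$$

On $\Omega\subset\Omega_J$, no label is $*$. So the measure inside $F$ in $W_J(z_J)$ has $\mathbb E'$-mean $\gamma_J+(2-A_J)\mu_J$. Jensen's inequality, applied to each $f\in\mathcal T$ and then to $\psi$, gives $W_J(z_J)\ge F(\gamma_J)$. Moreover $\gamma_J-|\gamma_J|\mu_J=|\gamma_J|(\mu_J^N-\mu_J)$, and $|\gamma_J|\ge1/2$ on $\Omega$. Therefore

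$$
\mathbb E\big[\psi(\|\mu_J^N-\mu_J\|)1_\Omega\big]\le\mathbb EF(\Xi_2).
$$

**Step 6: exponential weights.** We have $n=1/\ell_*$. The measure $\Xi_2$ is a sum of a Poisson$(2n)$ number of independent terms $n^{-1}V_i\delta_{Y_i}$. Here $V_i$ is independent of $Y_i$ and distributed as $V$, which, given $E$, equals $1+E$ with probability $1/(1+E)$ and $0$ otherwise.

Let $V'$ equal $2E$ with probability $1/2$ and $0$ otherwise. Both $V$ and $V'$ have mean one, and $\mathbb E(V'-t)_+=e^{-t/2}$ for $t\ge0$. For $0\le t\le1$, Jensen's inequality gives

$$
\mathbb E(V-t)_+=1-t\,\mathbb E\frac1{1+E}\le1-\frac t2\le e^{-t/2}.
$$

For $t\ge1$, it gives

$$
\mathbb E(V-t)_+=e^{1-t}\,\mathbb E\frac{E}{t+E}\le\frac12e^{1-t}\le e^{-t/2}.
$$

Thus $V$ is smaller than $V'$ in convex order. The function $F$ is convex and lower semicontinuous in each weight, so we may replace the weights one at a time. After this replacement, the number of nonzero terms is Poisson$(n)$. Hence $\mathbb EF(\Xi_2)\le\mathbb E\psi(4\|\mathbb M_n\|)$, which completes the proof of Proposition A.1. ∎

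### A.4 Proof of Lemma 2.2 (removing the weights)

Given $R$, order the weights as $E_{(1)}\ge\dots\ge E_{(R)}\ge E_{(R+1)}:=0$. The spacing $E_{(k)}-E_{(k+1)}$ has mean $1/k$. Summation by parts gives $n\,\mathbb E\|\mathbb M_n\|\le\mathbb E\sum_{k\le R}e_k$.

An empirical measure is the average of its leave-one-out versions, so $e_k$ is nonincreasing. We may assume $e_1<\infty$. The partial sums of $(e_k)$ are then concave, and Jensen's inequality with $\mathbb ER=n$ finishes the proof. ∎

### A.5 Proofs of Theorems 2.3 and 2.5 (convergence of SMC)

For Theorem 2.3, apply Proposition A.1 with $r=0$, $\alpha_0=1$, $\eta=0$ and $\epsilon=1/(3n)$. Then every $m_q$ equals $1$ and $\delta=\Lambda/N$. Lemma 2.2 gives (2.4).

For Theorem 2.5, we may take $\rho_j=\rho$ for all $j$. Then $K_{q,p}1\le\theta^{p-q}$. For $q<p$,

$$
Q_{q,p}1=(1-\rho)g_{q+1}+K_{q+1}Q_{q+1,p}1,
$$

so backward induction gives $H_q\le\omega/(1-\theta)$.

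Put $T=\lfloor\sqrt N\rfloor$. We may assume that the right side of (2.5) is less than one, since otherwise $\Omega=\emptyset$ works. It follows that $(T+1)\theta^{T+1}\le1$.

If $J\le T$, then $\Gamma\le1/(1-\theta)$ and $\Lambda\le2\omega\sqrt N/(1-\theta)$, and Theorem 2.3 gives the result.

If $J>T$, put $r=J-T$ and condition on the layers before $r$. By (2.1), the particles of layer $r$ are independent with a common law $(1-\rho)\mu_r+\rho\nu$, for some probability measure $\nu$. The integral of $Q_{r,J}1$ under this law is at least $1-\rho$. Dividing by that integral gives a measure $\gamma^0=\alpha_r\mu_r+\eta$ with $m_J=1$ and

$$
|\eta|\le\frac\rho{1-\rho}\le\frac\theta{1-\theta}.
$$

By induction, $\gamma^0Q_{r,q}=\eta K_{r,q}+c_q\mu_q$ with $c_q\ge0$. Integrating $Q_{q,J}1$ shows that $c_q\le m_J=1$. Consequently $m_q\le1+|\eta|\theta^{q-r}\le1/(1-\theta)$. We obtain

$$
\sum_{q=r}^Jk_q\max(1,m_q)\le\frac{1+(T+1)\theta^{T+1}}{1-\theta}\le\frac2{1-\theta},
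$$

as well as

$$
\delta\le\frac{2\omega}{(1-\theta)^2\sqrt N},\qquad k_r|\eta|\le\frac{\theta^{\sqrt N}}{1-\theta}.
$$

Proposition A.1 applies with $\epsilon=1/(3n)$. Its conclusions are now bounded independently of the earlier layers. Averaging over those layers proves (2.3) and (2.5), and Lemma 2.2 gives (2.4). ∎

### A.6 Proof of Theorem 2.6 (sharpness of the threshold)

It suffices to treat $\rho=1/\omega$. Choose a set $A$ with $\mu_0(A)=\omega^{-J}$, and put

$$
\Phi_j=(\log\omega)1_{A^c},\qquad P_j(u,\cdot)=\rho\delta_u+(1-\rho)\mu_j.
$$

Then $Z_j\ge1/\omega$, so $\omega_j\le\omega$. Also $Z\le2\omega^{-J}$. The numbers $t_j=\rho/Z_j$ therefore satisfy $t_j\le1$ and $\prod_jt_j\ge1/2$.

Let $V$ be the size at time $J$ of a branching process with one ancestor and Poisson$(t_j)$ offspring at step $j$. For integers $s\ge1$, put $p_s=\omega^{-J}\mathbb P(V\ge s)\in(0,1)$. We claim that, for some $J$ and $s$,

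$$
s>C\big(1+c^{-1}\log(1/p_s)\big).\tag{A.10}
$$

Suppose not, and put $x=c/(2C)$. Then $p_s\le e^{c-2xs}$ for all $J$ and $s$. Hence $\mathbb Ee^{xV}\le C'\omega^J$, with $C'$ independent of $J$. On the other hand, $\log\mathbb Ee^{xV}=x_0$, where $x_J=x$ and $x_{j-1}=t_j(e^{x_j}-1)$. Every $x_j$ is at least $x/2$, so $x_{j-1}\ge t_jx_j(1+x/4)$. Thus $x_0\ge\frac x2(1+x/4)^J$, a contradiction for large $J$.

Fix $J$ and $s$ satisfying (A.10), and let $N\to\infty$. Suppose a point of $A$ has $i$ copies at layer $j-1$. Each particle of layer $j$ is then a copy of it with probability $it_j/(N\mu_{j-1}^N(g_j))$. By (1.1), $\mu_{j-1}^N(g_j)\to1$ in probability.

By the Poisson limit of the multinomial law, the copy counts of two given initial particles in $A$ converge jointly to two independent copies of the branching process. Consider the fraction of initial particles that lie in $A$ and have at least $s$ copies at layer $J$. By exchangeability, its first two moments tend to $p_s$ and $p_s^2$. So it converges to $p_s$ in probability.

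Let $\mathcal T_N$ consist of the indicators of sets with at most $k=\lceil p_sN\rceil$ points. Since $\mu_J$ has no atoms,

$$
\liminf_N\mathbb E\big[\|\mu_J^N-\mu_J\|1_{\Omega_N}\big]\ge sp_s.
$$

For any $t\ge0$, the sum of the $k$ largest weights $E_i$ is at most $kt+\sum_{i\le R}(E_i-t)_+$. Thus $\mathbb E\|\mathbb M_n\|\le kt/n+e^{-t}$. With $t=\log(1/p_s)$,

$$
\limsup_N\mathbb E\|\mathbb M_{cN}\|\le p_s\big(1+c^{-1}\log(1/p_s)\big).
$$

The theorem follows from (A.10). ∎

### A.7 Proofs of Lemma 2.7 and Proposition 2.8 (the two kernels)

For Lemma 2.7, choose a version of $w=d\mu_j/d\tilde\mu_j$ with values in $(0,B]$. One step $P$ satisfies

$$
P(u,dv)\ge\min\{1,w(v)/w(u)\}\,\tilde\mu_j(dv)\ge B^{-1}\mu_j(dv).
$$

Write $P=B^{-1}\mu_j+(1-B^{-1})P'$, where $P'$ is a Markov kernel preserving $\mu_j$. Then $P^l=(1-\rho_j)\mu_j+\rho_j(P')^l$ with $\rho_j=(1-1/B)^l$. ∎

For Proposition 2.8, let $u_i$ be the coordinates of $u$ in the eigenbasis of $\mathcal C$. Call two points $u,v$ *related* if

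$$
\liminf_{k\to\infty}\frac1k\sum_{i\le k}\frac{u_iv_i}{\lambda_i}>0.
$$

Let $\mathcal T$ consist of the indicators of finite sets whose distinct points are pairwise related. By the strong law of large numbers, independent draws from $\mu_0$ are almost surely unrelated. Hence $e_k=1/k$.

Since $\Phi=0$, every proposal is accepted and the genealogy is independent of the Gaussian increments. Condition on the genealogy. For two particles with a common ancestor, the pairs $(u_i,v_i)/\sqrt{\lambda_i}$ are independent, identically distributed Gaussian pairs with positive correlation. So the two particles are almost surely related.

A given pair has no common ancestor with probability $(1-1/N)^J$. With probability at least $1-N^2e^{-J/N}$, the indicator of the whole particle set therefore belongs to $\mathcal T$. On this event the error equals one. ∎

### A.8 Proof of Theorem 2.9 (domination by Gaussian mixtures)

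Call a Gaussian measure *admissible* if it is the product of a nondegenerate isotropic Gaussian in the first $k$ coordinates, for some $k$, and the prior in the remaining ones. Such a measure is equivalent to $\mu_0$ and has diagonal covariance.

Every finite positive $\nu\ll\mu_0$ is a total variation limit of finite admissible mixtures of the same mass. We use the finite-dimensional reduction of [15], with conditional expectations in place of continuity. By martingale convergence in $L^1(\mu_0)$, we may assume that $d\nu/d\mu_0$ depends on the first $k$ coordinates. The corresponding Lebesgue density on $\mathbb R^k$ is close in $L^1$ to its convolution with a narrow isotropic Gaussian. Translations are continuous in $L^1$, so the mixing measure can then be replaced by a finitely supported one.

Put $\nu_0=\mu$. Given $\nu_i$, choose a finite admissible mixture $\tilde\nu_i$ of the same mass such that $\nu_{i+1}:=(\nu_i-\tilde\nu_i)_+$ has mass at most $2^{-i-1}\varepsilon$. Then $\mu\le\sum_{i<k}\tilde\nu_i+\nu_k$ for every $k$. Hence $\mu\le\sum_{i\ge0}\tilde\nu_i$. This sum has mass at most $1+\varepsilon$, and its normalization is the required $\tilde\mu$. ∎
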